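\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=0.92in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\B}{\mathbb B}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title[Approximating the task-information--state frontier]
{Which Tasks Belong Together?\\
Approximating the Task-Information--State Frontier Below the Square-Root Barrier}
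\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose a state must be compressed when only one of $K$ messages about its future linear task is known. Katende showed that the least sufficient dimension is
\[
p^*(K)=\min_{|\Pcal|\le K}\ \max_{C\in\Pcal}\rank(T_C),
\]
where $\Pcal$ partitions the $m$ tasks and $T_C$ stacks the tasks in $C$. The optimum is NP-hard to compute, and its approximability for overlapping tasks was left open. Submodular load balancing gives the ratio $O(\sqrt{m/\log m})$, which is optimal for algorithms that only query ranks.

We pass this barrier with no assumption on the task geometry. For every fixed $\eta>0$, a randomized polynomial-time algorithm attains the ratio $m^{3/11+\eta}$ for all $K$, and $m^{1/4+\eta}$ when $K\le m^{1/2}$ or $K\ge m^{7/12}$. The guarantees extend to polynomial tasks. The exponent $3/11$ also holds for choosing $k$ of $m$ subspaces with the smallest span, a problem for which $1/4$ is conjecturally the limit even for coordinate subspaces. For fixed $K$, improving on the trivial ratio $K$ is hard under the Small-Set Expansion Hypothesis.
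\end{abstract}

\maketitle

\section{Problem and computational model}

We work in the model of Katende \cite{Katende2026}. There are linear tasks $T_u:\R^n\to\R^{r_u}$, indexed by $u\in\U=\{1,\dots,m\}$. A continuous encoder sees a state $x\in\B_2^n$ and one of $K\le m$ advice symbols, determined by $u$. It stores $p$ real coordinates. The task $u$ is then disclosed, and a decoder must return $T_ux$. Write $T_C$ for the stack of the operators $T_u$ with $u\in C$. By \cite[Theorem~2.2]{Katende2026}, the least possible $p$ is
\[
 p^*(K)=\min_{\substack{\Pcal\text{ partition of }\U\\|\Pcal|\le K}}\ \max_{C\in\Pcal}\rank(T_C).
\]
Given the partition, rank factorizations supply the encoders and decoders. The whole design problem is therefore to find the partition.

That problem is strongly NP-hard. It has an approximation scheme when the row spaces are independent modulo a common core, and approximation for overlapping row spaces is the open question on which \cite{Katende2026} ends. Since $C\mapsto\rank(T_C)$ is monotone and submodular, the algorithm of Svitkina and Fleischer \cite{SF2011} applies and has ratio $O(\sqrt{m/\log m})$. They also prove that polynomially many function values cannot give a better order. Any improvement has to use the matrices themselves.

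Our input is the list of matrices $T_u$, with rational entries. We assume nothing about their ranks, overlaps or conditioning. The main result, Theorem~\ref{thm:main}, lowers the exponent from $1/2$ to $3/11$ for every $K$, and to $1/4$ outside the window $m^{1/2}<K<m^{7/12}$.

The algorithm looks for small linearly dependent sets of tasks. Whenever it fails to find one, it finds coordinates in which the tasks are spread evenly over all directions. The tasks of an optimal cell still lie in a small subspace, so they are unusually correlated in these coordinates. Sampling by correlation produces a smaller family in which that cell is better represented. To obtain the stated exponents we also apply this step to spans of clusters of tasks. Only a small, unknown part of such a span lies in the optimal subspace. Lemma~\ref{lem:products} shows that a product of boundedly many projections is almost as useful as knowing that part.

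Throughout, $\eta>0$ is fixed, logarithms are natural, and the degree of the polynomial running time may depend on the fixed parameters. We assume that $m$ is large, since bounded $m$ is handled by exhaustive search. ``With high probability'' means with probability $1-m^{-\omega(1)}$.

\section{Approximation for overlapping tasks}

We first solve a normalized search problem; Proposition~\ref{prop:cheap} will reduce arbitrary tasks to it. We are given integer matrices $B_u$ of a common size $D\times N$, $u\in\U$, and an integer $1\le k\le m$. Call $A\subseteq\U$ \emph{independent} if the stack $B_A$ has rank $D|A|$, and \emph{dependent} otherwise. A \emph{witness} is a dependent set with at most $k$ elements. The analysis refers to a set $S\subseteq\U$ and a real number $d>0$, both unknown to the algorithm, such that
\begin{equation}\label{eq:hidden}
 \rank(B_S)\le dD.
\end{equation}
Fix an integer $\ell\ge1$ and put $L=\ceil{m^{2/\ell}}$. Factors of $L$ will absorb constants and logarithms.

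For an invertible $N\times N$ matrix $X$, let $\Pi_C$ be the orthogonal projection onto $\row(B_CX)$. A \emph{batch} is a list of subsets of $\U$ whose union has at most $k$ elements. The first lemma is a form of the radial isotropic position of Barthe and Forster \cite{Barthe1998,Forster2002}. We prove the version that we need.

\begin{lemma}[Balancing]\label{lem:balance}
Suppose we are given $J\ge1$ batches, and within each batch every task lies in at most $\mu\ge1$ members. In deterministic polynomial time one can find either a witness or an invertible rational $X$ such that
\begin{equation}\label{eq:balance}
 \sum_C\Pi_C\preceq 2J\mu\,I,
\end{equation}
where the sum runs over all members of all batches. In the second case every member is independent.
\end{lemma}

\begin{proof}
If the union of some batch is dependent, return it. Otherwise put $\lambda=J\mu$ and, with $M=XX^\top$,
\[
 F(C)=\log\det(B_CMB_C^\top),\qquad F(\varnothing)=0,\qquad
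 \Phi(X)=\sum_CF(C)-\lambda\log\det M.
\]

We claim that $\Phi(X)\ge0$ whenever $X$ is invertible and $\norm X\le1$. For a nonempty independent set $A$, write $B_A=(B_AB_A^\top)^{1/2}Q$, where $Q$ has orthonormal rows. The determinant of $B_AB_A^\top$ is a positive integer. By interlacing and $M\preceq I$, we have $\det(QMQ^\top)\ge\det M$. Hence $F(A)\ge\log\det M$. On the subsets of an independent set, Koteljanskii's inequality \cite[Section~7.8]{HJ2013} gives
\[
 F(C)+F(C')\ge F(C\cup C')+F(C\cap C').
\]
Within one batch, repeatedly replace two incomparable members by their union and intersection. This preserves the number of members containing each task and strictly increases $\sum|C|^2$. It therefore ends in a chain, which has at most $\mu$ nonempty members. As $\log\det M\le0$, the batch contributes at least $\mu\log\det M$ to $\sum_CF(C)$. The claim follows.

Start from $X=I$. If \eqref{eq:balance} fails, symmetric Gaussian elimination finds a rational vector $z$ with $\sum_Cz^\top\Pi_Cz>2\lambda z^\top z$. Put $P=zz^\top/z^\top z$ and $X'=X(I-P/2)$. Then $X'X'^\top=X(I-\frac34P)X^\top$, and the matrix determinant lemma gives
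\[
 \Phi(X')-\Phi(X)=\sum_C\log\Bigl(1-\tfrac34\tr(P\Pi_C)\Bigr)+\lambda\log4
 \le\lambda\bigl(\log4-\tfrac32\bigr)<-0.11.
\]

To control bit lengths, let $R=\lambda N+D\sum_C|C|$ and $\xi=1/(1000R)$. At step $i$, take as the new $X$ the matrix $(1-\xi)X'$ with entries rounded to multiples of $\xi3^{-i}/N$. Inductively, the singular values of $X'$ lie in $[\frac32\cdot3^{-i},1]$. The new $X$ then has the form $X'(I+E)$ with $\norm E\le2\xi$, and its singular values lie in $[3^{-i},1]$. This replacement changes $\Phi$ by at most $5R\xi<0.01$. Every step thus lowers $\Phi$ by at least $0.1$. Since $\Phi(I)$ is polynomial in the input length, so are the number of steps and all bit lengths.
\end{proof}

The next lemma concerns subspaces that each meet a hidden subspace $Z$. It produces, from a list of polynomial size, a test that responds to them almost as strongly as the guarantee for a random unit vector of $Z$. The test need not itself be close to $Z$.

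\begin{lemma}[Short products of projections]\label{lem:products}
Let $Z\subseteq\R^N$ have dimension at most $dD$, and let $h\ge1$. Let $(P_v)_{v\in G}$ be a nonempty finite family of orthogonal projections of rank at most $mD$. Suppose the range of each $P_v$ meets $Z$ in dimension at least $hD$. Then there is a nonzero product $W=P_{v_j}\cdots P_{v_1}$ with $1\le j\le\ell$ such that
\begin{equation}\label{eq:products}
 \frac1{|G|}\sum_{v\in G}\frac{\norm{P_vW}_F^2}{\norm W_F^2}\ \ge\ m^{-1/\ell}\,\frac hd .
\end{equation}
\end{lemma}

\begin{proof}
Define $\Ecal(A)=|G|^{-1}\sum_vP_vAP_v$ on $N\times N$ matrices. This map preserves the positive semidefinite order. It is also an average of orthogonal projections for the Frobenius inner product, so it is self-adjoint with nonnegative spectrum.

Let $P$ be the orthogonal projection onto $Z$, and let $z=\dim Z=\norm P_F^2$. The matrix $P_vPP_v$ acts as the identity on the intersection of $Z$ with the range of $P_v$. Therefore
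\[
 \langle P,\Ecal(P)\rangle=\frac1{|G|}\sum_v\norm{P_vPP_v}_F^2\ge hD.
\]
Put $\tau_j=\tr\Ecal^j(I)$. Using first $0\preceq P\preceq I$ and then Jensen's inequality for the spectral measure of $\Ecal$ at $P/\sqrt z$, we obtain
\[
 \tau_{\ell+1}\ge\langle P,\Ecal^{\ell+1}(P)\rangle\ge z\Bigl(\frac{hD}z\Bigr)^{\ell+1}\ge D\Bigl(\frac hd\Bigr)^\ell.
\]
On the other hand, $mD\ge\tau_1\ge\dots\ge\tau_{\ell+1}>0$. So $\tau_{j+1}/\tau_j\ge m^{-1/\ell}h/d$ for some $1\le j\le\ell$.

Let $W$ be a product of $j$ projections drawn independently and uniformly from the family. Then $\tau_j$ is the expectation of $\norm W_F^2$, and $\tau_{j+1}$ is the expectation of $|G|^{-1}\sum_v\norm{P_vW}_F^2$. Zero products contribute to neither. Some nonzero product therefore satisfies \eqref{eq:products}.
\end{proof}

These lemmas give two operations on a set $U\subseteq\U$ of surviving tasks. Write
\[
 \nu(U)=\max\{1,|U|/k\}.
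\]
A system $(C_v)_{v\in U}$ of subsets of $\U$ has \emph{degree at most $y$} if every $C_v$ has at most $y$ elements and every task lies in at most $y$ of the sets.

\begin{lemma}[Clustering]\label{lem:cluster}
A randomized polynomial-time algorithm takes a nonempty $U\subseteq\U$ and returns either a witness or subsets $C_v\subseteq U$, $v\in U$. In the second case, $\sigma=|U\cap S|/d$ satisfies
\begin{equation}\label{eq:terminal}
 \sigma\le4\nu(U),
\end{equation}
and the following hold with high probability.
\begin{enumerate}
\item The system $(C_v)$ has degree at most $L\nu(U)$.
\item If $\sigma\ge L$, then $|C_v\cap S|\ge\sigma/4$ for at least half of the tasks $v\in U\cap S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the singletons of $U$ into $\ceil{|U|/k}\le2\nu(U)$ batches and apply Lemma~\ref{lem:balance} with $\mu=1$. If no witness is found, put
\[
 c(u,v)=\tr(\Pi_{\{u\}}\Pi_{\{v\}})/D\in[0,1].
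\]
This symmetric matrix has row sums at most $4\nu(U)$ by \eqref{eq:balance}. For $A\subseteq U\cap S$, the matrix $\sum_{u\in A}\Pi_{\{u\}}$ has trace $D|A|$ and, by \eqref{eq:hidden}, rank at most $dD$. Cauchy--Schwarz applied to its eigenvalues gives
\begin{equation}\label{eq:correlation}
 \sum_{u,v\in A}c(u,v)\ge|A|^2/d.
\end{equation}
Taking $A=U\cap S$ proves \eqref{eq:terminal}.

Put $u$ into $C_v$ with probability $c(u,v)$, independently for all ordered pairs. The size of each cluster and the number of clusters containing each task have mean at most $4\nu(U)$. The Chernoff bound gives (1).

For (2), let $A$ consist of the tasks $v\in U\cap S$ with $\sum_{u\in U\cap S}c(u,v)<\sigma/2$. By \eqref{eq:correlation}, $|A|^2/d\le|A|\sigma/2$, so $|A|\le|U\cap S|/2$. For every other $v\in U\cap S$, the mean of $|C_v\cap S|$ is at least $\sigma/2\ge L/2$. The Chernoff bound applies again.
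\end{proof}

\begin{lemma}[Refinement]\label{lem:refine}
Let $U\ne\varnothing$ and let $(C_v)_{v\in U}$ have degree at most $y$, for an integer $1\le y\le k$. A randomized polynomial-time algorithm returns either a witness or a list of at most $\ell m^\ell$ subsets of $U$, with the following property. Fix $h\ge1$ and $G\subseteq U$ such that $|G|\ge Ld$ and $|C_v\cap S|\ge h$ for all $v\in G$. With high probability, either a witness is returned or some listed set $U'$ satisfies
\[
 |U'|\le L\,\nu(U)\,y,\qquad |U'\cap G|\ge\frac{|G|\,h}{Ld}.
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu(U)$. Form $J=\ceil{2\nu y}\le3\nu y$ batches with $\lfloor k/y\rfloor\ge k/(2y)$ slots each. There are at least $|U|$ slots. Place the sets $C_v$ in distinct slots uniformly at random. The union of each batch has at most $k$ elements.

Let $\mu=\ceil{\log m}$. A given task lies in $\mu$ or more members of a given batch with probability at most $\binom y\mu J^{-\mu}\le1/\mu!=m^{-\omega(1)}$. Since $J\le3m$, with high probability this happens for no task and no batch. If it does happen, return the empty list. Otherwise Lemma~\ref{lem:balance} gives a witness or projections $P_v=\Pi_{C_v}$ with
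\[
 \sum_{v\in U}P_v\preceq6\mu\nu y\,I.
\]

For every nonzero product $W$ of between $1$ and $\ell$ of these projections, list one random set $U'$. It contains each $v\in U$ independently with probability $\norm{P_vW}_F^2/\norm W_F^2$. Its expected size is at most $6\mu\nu y$, so $|U'|\le L\nu y$ with high probability.

Put $Z=\row(B_SX)$. Each $C_v$ is independent. For $v\in G$, the space $\row(B_{C_v\cap S}X)$ therefore has dimension at least $hD$, and it lies both in $Z$ and in the range of $P_v$. By Lemma~\ref{lem:products} and $m^{1/\ell}\le\sqrt L$, one of the products gives
\[
 \mathbb E\,|U'\cap G|\ge\frac{|G|\,h}{d\sqrt L}\ge\sqrt L.
\]
With high probability $|U'\cap G|$ is at least half its mean, which suffices.
\end{proof}

We now combine the two operations until \eqref{eq:terminal} can no longer hold. The available exponents are
\[
 \Theta=\Bigl\{\frac a{a(t+1)-1}:\ a,t\text{ positive integers}\Bigr\}.
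\]
This set contains $1,\frac23,\frac35,\frac47,\dots$, as well as $\frac25$ and every $\frac1t$.

\begin{theorem}[Finding a small dependent set]\label{thm:search}
Fix positive integers $a,t$, and put $s=a(t+1)-1$ and $\theta=a/s$. Let $U_0\subseteq\U$ be given, with $|U_0|\le Kk$ for a real number $K\ge1$. Suppose some $S\subseteq U_0$ has $|S|=k$ and $\rank(B_S)\le Dk/g$, where
\begin{equation}\label{eq:gap}
 g\ge L^{s+2}\max\{K^\theta,k^{1-\theta}\}.
\end{equation}
Then a randomized polynomial-time algorithm finds a witness in $U_0$ with high probability.
\end{theorem}

\begin{proof}
The \emph{schedule} $(a,t)$ starts from $U=U_0$ and does the following.
\begin{enumerate}
\item Refine $t-1$ times, using the singleton system $C_v=\{v\}$.
\item Apply Lemma~\ref{lem:cluster} to obtain clusters $C_v$. Let $y$ be the least positive integer bounding their degree.
\item Refine $a-1$ times using these clusters. The sets $C_v$ stay fixed, and only the index set $U$ shrinks.
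\item Apply Lemma~\ref{lem:cluster} once more.
\end{enumerate}
After each refinement we follow every listed set. We abandon a branch if $U$ is empty or a refinement is requested with $y>k$. The depth is constant, so the time is polynomial. The algorithm runs the schedules $(a,t)$ and $(1,t+1)$, and stops at the first witness.

Put $d=k/g$, so that \eqref{eq:hidden} holds. If $d<1$, every singleton of $S$ is a witness, and we can test for this at the start. So assume $d\ge1$. The algorithm does not use $K$. In the analysis we may thus increase $K$ until $K^\theta\ge k^{1-\theta}$, which leaves \eqref{eq:gap} unchanged.

\emph{Case 1: $a=1$ or $L^tK\le k^t$.} We follow one branch of the schedule $(a,t)$ and suppose that it returns no witness. For $0\le j<a$ define
\[
 Y=\frac K{k^{t-1}},\qquad H=\frac g{d^{t-1}},\qquad
 Y_j=Y\Bigl(\frac Yk\Bigr)^j,\qquad H_j=H\Bigl(\frac Hd\Bigr)^j.
\]
Since $s-a=at-1$, our assumptions give
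\begin{equation}\label{eq:ends}
 Y_{a-1}=\frac{K^a}{k^{s-a}}\ge1,\qquad
 H_{a-1}=\frac{g^s}{k^{s-a}}\ge L^{s(s+2)}\,Y_{a-1}.
\end{equation}
Moreover $Y^a=k^{a-1}Y_{a-1}$, $H^a=d^{a-1}H_{a-1}$ and $a\le s$. Hence $Y\ge1$ and $H\ge L^{s+2}$. A positive geometric sequence lies between its endpoints, so
\begin{equation}\label{eq:middle}
 Y_j\ge1,\qquad H_j\ge L^{s+2}\qquad(0\le j<a).
\end{equation}

Along the branch we keep a set $G\subseteq U\cap S$ and track $\nu=\nu(U)$ and $\sigma=|G|/d$. Initially $G=S$, $\nu\le K$ and $\sigma=g$. As long as $\sigma\ge L$, Lemma~\ref{lem:refine} lets us choose the next set $U'$ and replace $G$ by $G\cap U'$ so that
\begin{equation}\label{eq:step}
 \nu'\le\max\{1,L\nu y/k\},\qquad \sigma'\ge\sigma h/(Ld).
\end{equation}

In step (1) we have $y=h=1$. After $i\le t-1$ refinements,
\[
 \nu\le L^iK/k^i,\qquad \sigma\ge L^{-i}g/d^i\ge L^{-i}H\ge L.
\]
Here the maximum in \eqref{eq:step} is harmless because $K/k^i\ge Y\ge1$.

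Step (2) then produces clusters with $y\le L^tY$. When $a\ge2$, this is at most $k$ by the case assumption. Put $h=L^{-t}H\ge1$, and redefine $G$ as the set of $v\in U\cap S$ with $|C_v\cap S|\ge h$. By Lemma~\ref{lem:cluster}(2) and $L\ge4$, we now have $\sigma\ge L^{-t}H$.

Put $e_j=t+j(t+1)$, so that $e_j\le e_{a-1}=s$. By \eqref{eq:middle}, \eqref{eq:step} and induction, after $j$ refinements in step (3) we have
\[
 \nu\le L^{e_j}Y_j,\qquad \sigma\ge L^{-e_j}H_j\ge L.
\]
At $j=a-1$, \eqref{eq:ends} gives $\sigma/\nu\ge L^{s(s+2)-2s}=L^{s^2}>4$. This contradicts \eqref{eq:terminal} in step (4). Only a constant number of high-probability events were used, so a witness is found with high probability.

\emph{Case 2: $a\ge2$ and $L^tK>k^t$.} The schedule $(1,t+1)$ has parameters $s'=t+1\le s-1$ and $\theta'=1/(t+1)\le\theta$. Also $k^{1-\theta'}=(k^t)^{\theta'}\le LK^{\theta'}$. Therefore
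\[
 L^{s'+2}\max\{K^{\theta'},k^{1-\theta'}\}\le L^{s+2}K^\theta\le g,
\]
and Case 1 applies to that schedule.
\end{proof}

We return to the original tasks, which may have unequal ranks and large common parts. Passing to random subspaces of one dimension turns low rank per task into linear dependence.

\begin{proposition}[A group with low rank per task]\label{prop:cheap}
Fix $\theta=a/s\in\Theta$ as above. Suppose we are given $U_0\subseteq\U$, positive integers $k$ and $p\le n$, and a rational $1\le K\le m$ with $|U_0|\le Kk$. Let $g$ be the least integer satisfying \eqref{eq:gap}. If some $k$ tasks in $U_0$ have stacked rank at most $p$, then a randomized polynomial-time algorithm finds, with high probability, a nonempty $A\subseteq U_0$ such that
\begin{equation}\label{eq:cheap}
 |A|\le k,\qquad \rank(T_A)\le gp\,|A|/k.
\end{equation}
\end{proposition}

\begin{proof}
Clear denominators in the $T_u$. Put $D=gp$ and
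\[
 B_u=R_u\,(T_u\otimes I_k),
\]
where $R_u$ has $D$ rows and independent entries uniform in $\{1,\dots,4^mmD\}$. For every $A$ we have $\rank(B_A)\le k\rank(T_A)$. The promised $k$ tasks thus form a set $S$ with $\rank(B_S)\le kp=Dk/g$. Theorem~\ref{thm:search} finds a witness. By deleting elements, shrink it to an inclusion-minimal dependent set $A$.

Call a set $C$ \emph{expanding} if $k\rank(T_{C'})\ge D|C'|$ for all $C'\subseteq C$. Rado's theorem \cite{Rado1942} says that subspaces $V_i$ have linearly independent representatives if $\dim\sum_{i\in I}V_i\ge|I|$ for every index set $I$. Apply it to $D$ copies of each space $\row(T_u\otimes I_k)$, $u\in C$. For an expanding $C$, it shows that some minor of $B_C$ of order $D|C|$ is a nonzero polynomial in the entries of the $R_u$. Its degree is at most $mD$. By the Schwartz--Zippel lemma and a union bound, all expanding sets are independent with probability at least $1-2^{-m}$.

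On that event, some $A'\subseteq A$ has $k\rank(T_{A'})<D|A'|$. This $A'$ is itself dependent, so $A'=A$ by minimality. This proves \eqref{eq:cheap}.
\end{proof}

\begin{theorem}[Advice design for arbitrary linear tasks]\label{thm:main}
Fix $\eta>0$ and $\theta\in\Theta$. Given rational task operators and $1\le K\le m$, a randomized polynomial-time algorithm finds, with high probability, a partition $\Pcal$ into at most $K$ cells such that
\begin{equation}\label{eq:main}
 \boxed{\ \max_{C\in\Pcal}\rank(T_C)\le m^\eta\max\bigl\{K^\theta,(m/K)^{1-\theta}\bigr\}\;p^*(K).\ }
\end{equation}
Consequently, the optimal advice partition can be approximated within
\begin{equation}\label{eq:exponents}
 \boxed{\ m^{3/11+\eta}\ \text{ for every }K,\qquad
 m^{1/4+\eta}\ \text{ if }K\le m^{1/2}\text{ or }K\ge m^{7/12}.\ }
\end{equation}
\end{theorem}

\begin{proof}
The case $p^*(K)=0$ is trivial. Otherwise run the procedure below for each $p\in\{1,\dots,n\}$, discard the runs that fail, and keep the best partition. It suffices to analyze $p=p^*(K)$.

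Let $U_0$ be the set of tasks not yet removed, and put $m'=|U_0|$ and $k=\ceil{m'/K}\le2m/K$. Some cell of an optimal partition contains $k$ tasks of $U_0$. Use Proposition~\ref{prop:cheap} to find a group $A$, remove it, and repeat until no task remains. In every round,
\[
 g\le\bar g:=4L^{s+2}\max\{K^\theta,(m/K)^{1-\theta}\}.
\]
By \eqref{eq:cheap}, each group has rank at most $\bar gp$ and also at most $\bar gpK|A|/m'$. The fractions $|A|/m'$ sum to at most $\sum_{i\le m}1/i\le1+\log m$. The ranks of all groups therefore sum to at most $\bar gpK(1+\log m)$.

Assign the groups one at a time to the cell whose current sum of group ranks is smallest. Each cell ends with at most the average sum plus one group. By subadditivity, its rank is at most $\bar gp(2+\log m)$. Choosing $\ell$ large in terms of $s$ and $\eta$ proves \eqref{eq:main}.

For \eqref{eq:exponents}, write $K=m^\alpha$. Apart from $\eta$, the exponent in \eqref{eq:main} is $\max\{\theta\alpha,(1-\theta)(1-\alpha)\}$. Direct substitution gives the following bounds.
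\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc}
\toprule
range of $\alpha$ & $\theta$ & exponent at most\\
\midrule
$[0,\frac14]$ & $1$ & $1/4$\\
$[\frac12-\frac1{4(a-1)},\frac12-\frac1{4a}]$, $a\ge2$ & $a/(2a-1)$ & $1/4$\\
$[\frac12-\eta,\frac12]$ & $1/2$ & $1/4+\eta/2$\\
$[\frac12,\frac6{11}]$ & $1/2$ & $3/11$\\
$[\frac6{11},\frac7{12}]$ & $2/5$ & $3/11$\\
$[\frac7{12},\frac58]$ & $2/5$ & $1/4$\\
$[\frac58,\frac34]$ & $1/3$ & $1/4$\\
$[\frac34,1]$ & $1/4$ & $1/4$\\
\bottomrule
\end{tabular}
\end{center}
With $a\le\ceil{1/\eta}$, these ranges cover $[0,1]$ using finitely many values of $\theta$. Apply \eqref{eq:main} to each of them, with $\eta/2$ in place of $\eta$.
\end{proof}

\section{Two extensions and a lower bound}

\subsection{One advice cell: subspaces with the smallest span}

Suppose that one state has to serve any $k$ of the $m$ tasks, and we may choose which. Its least dimension is
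\[
 q^*(k)=\min_{|C|=k}\rank(T_C).
\]
For coordinate subspaces this is the Minimum $k$-Union problem. Chlamt\'a\v c, Dinitz and Makarychev \cite{CDM2017} approximate that case within $O(m^{1/4+\eta})$. They also show that the exponent $1/4$ is optimal under the Hypergraph Dense versus Random conjecture.

\begin{corollary}[Minimum span of $k$ subspaces]\label{cor:span}
For arbitrary rational tasks, a randomized polynomial-time algorithm finds, with high probability, $k$ tasks of stacked rank at most $m^{3/11+\eta}q^*(k)$. If $k\ge m^{1/2}$ or $k\le m^{5/12}$, it can instead find at least $k/2$ tasks of stacked rank at most $m^{1/4+\eta}q^*(k)$.
\end{corollary}

\begin{proof}
As before, we may assume that $p=q^*(k)\ge1$ is known. While $k'\ge1$ further tasks are needed, the unchosen tasks include $k'$ members of an optimal set. Apply Proposition~\ref{prop:cheap} to the unchosen tasks, with size parameter $k'$, with $K=m/k'$, and with $\theta$ taken from the table. It returns a group $A$ of at most $k'$ tasks, with rank at most $gp|A|/k'$. The fractions $|A|/k'$ sum to at most $1+\log m$, which proves the first claim. For the second, stop as soon as $k'\le k/2$. Until then, replacing $k$ by $k'$ changes $\max\{(m/k)^\theta,k^{1-\theta}\}$ by a factor of at most two.
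\end{proof}

Under that conjecture for randomized algorithms, the best exponent for $q^*(k)$ therefore lies between $1/4$ and $3/11<0.273$.

\subsection{Nonlinear tasks: polynomial maps}

Let the tasks be polynomial maps $F_u:\R^n\to\R^{r_u}$, given by their rational coefficients, with degrees written in unary. Define $p^*(K)$ as before, by exact recovery on $\B_2^n$ with continuous encoders and decoders.

\begin{corollary}[Advice design for polynomial tasks]\label{cor:poly}
The ratios \eqref{eq:exponents} hold for finding an advice partition of polynomial tasks.
\end{corollary}

\begin{proof}
Let $\rho(C)$ be the generic rank of the Jacobian of the stack $F_C$, and let $p(C)$ be the least state dimension for the cell $C$. We claim that
\begin{equation}\label{eq:jacobian}
 \rho(C)\le p(C)\le3\rho(C).
\end{equation}
If $\rho=\rho(C)$ is zero, then $F_C$ is constant and $p(C)=0$. So let $\rho\ge1$.

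The generic rank is attained at an interior point of the ball, so $F_C$ is injective on a small $\rho$-dimensional disc. The encoder must be injective there too. The Borsuk--Ulam theorem, applied to the boundary of the disc, gives $p(C)\ge\rho$.

Conversely, $F_C(\B_2^n)$ is a compact semialgebraic set of dimension at most $\rho$. Its secant directions form a semialgebraic set of dimension at most $2\rho$. Whitney's argument, which repeatedly projects along a direction that is not a secant, gives a linear map into $\R^{2\rho+1}$ that is injective on $F_C(\B_2^n)$. The inverse is continuous by compactness, and it extends to $\R^{2\rho+1}$ by Tietze's theorem. Hence $p(C)\le2\rho+1$, which proves \eqref{eq:jacobian}.

Now let $T_u$ be the Jacobian of $F_u$ at one random integer point with polynomially many bits. By Schwartz--Zippel and a union bound, with high probability $\rank(T_C)=\rho(C)$ for all $C$. Apply Theorem~\ref{thm:main} to these operators, and absorb the factor $3$ in $m^\eta$.
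\end{proof}

\subsection{Few advice symbols: the trivial ratio is optimal}

Since $\rank(T_\U)\le Kp^*(K)$, ignoring the advice is a $K$-approximation. For $K\le m^{1/4}$, the table above improves nothing on this. For constant $K$ there is a reason. The Small-Set Expansion Hypothesis \cite{RS2010} asserts that the small-set expansion promise problem is NP-hard. As in \cite{RST2012}, a problem is \emph{SSE-hard} if that problem reduces to it.

\begin{theorem}[Hardness for a fixed advice alphabet]\label{thm:hard}
For every fixed $K\ge2$ and $0<\eta<1$, approximating $p^*(K)$ within $K-\eta$ is SSE-hard under randomized reductions.
\end{theorem}

\begin{proof}
For a weighted graph $(V,E)$, let $\vol$ be the stationary probability measure and $w(\partial Q)$ the normalized weight of the edges leaving $Q$. By \cite[Theorem~3.5]{RST2012}, for all $\eps,\gamma>0$ it is SSE-hard to distinguish the following cases.
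\begin{itemize}
\item[(Y)] The set $V$ splits into $K$ parts $Q$ of volume $1/K$, each with $w(\partial Q)\le(\eps+o(\eps))/K$.
\item[(N)] Every $Q$ has $w(\partial Q)\ge\Pr[\zeta\ge r>\zeta']-\gamma$. Here $\zeta,\zeta'$ are standard Gaussians with correlation $1-\eps/2$, and $\Pr[\zeta\ge r]=\vol(Q)$.
\end{itemize}
Fix $0<\delta<1/K$. For $\vol(Q)\in[\delta,1-\delta]$, the Gaussian probability is $\Omega_\delta(\sqrt\eps)$. Take $\gamma=\eps$ small and multiply $w$ by a suitable constant, leaving $\vol$ unchanged. The parts in (Y) then have $w(\partial Q)\le\delta$. In (N), every set with volume in $[\delta,1-\delta]$ has $w(\partial Q)\ge1$.

Define
\[
 f(A)=\min_{A\subseteq Q\subseteq V}\bigl(\vol(Q)+w(\partial Q)\bigr).
\]
In case (Y), each part has $f\le1/K+\delta$. In case (N), every partition into at most $K$ cells has a cell $A$ of volume at least $1/K$. Each superset of $A$ has volume above $1-\delta$ or boundary at least $1$, so $f(A)\ge1-\delta$.

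Multiply all vertex and edge weights by $M=\ceil{(|V|+|E|)/\delta}$ and round them up to integers $\vol'$ and $w'$. The corresponding function $f'$ satisfies $Mf\le f'\le M(f+\delta)$. It remains to realize $f'$ as a stacked rank.

Put $R=\vol'(V)$, so that $f'\le R$. Build a directed graph with $R$ copies and $\vol'(v)$ sinks for each vertex $v$, and with $w'(e)$ nodes for each edge $e$. Every copy of $v$ has arcs to the sinks of $v$, and arcs to and from the nodes of the edges at $v$. For $Q\supseteq A$, the sinks of $Q$ and the nodes of $\partial Q$ separate the copies of $A$ from all sinks. Conversely, a separator with fewer than $R$ nodes leaves a copy of every vertex. Let $Q\supseteq A$ consist of the vertices with a copy that is still reachable from a surviving copy of $A$. The separator must contain all sinks of $Q$ and all nodes of $\partial Q$.

By Menger's theorem, $f'(A)$ is thus the largest number of vertex-disjoint paths from copies of $A$ to sinks. This is a rank in a gammoid, and a rational representation of a gammoid can be computed in randomized polynomial time \cite{KW2014}. Let the rows of $T_v$ be the vectors representing the copies of $v$. Then $\rank(T_A)=f'(A)$. The values of $p^*(K)$ in the two cases differ by a factor of at least $(1-\delta)/(1/K+2\delta)$, which exceeds $K-\eta$ for small $\delta$.
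\end{proof}

\section{Relation to existing algorithms and novelty boundary}

The model, the rank formula and the question come from \cite{Katende2026}. The best previous guarantee that we know for general overlapping tasks is that of Svitkina and Fleischer \cite{SF2011}. Their matching lower bound for load balancing uses truncated partition matroids, which are representable over $\R$. Theorem~\ref{thm:main} is consistent with it because the algorithm reads the matrix entries.

For set systems, the exponent $1/4$ is due to Chlamt\'a\v c, Dinitz and Makarychev \cite{CDM2017}, building on the log-density method of Bhaskara et al.\ \cite{BCCFV2010}. Our refinement is modeled on their hair step, which guesses an element of the optimal union and keeps the sets containing it. At $k=m^\theta$ with $\theta\in\Theta$, our bound has the same exponent $\theta(1-\theta)$ as theirs. Their algorithm relies on a finite universe of elements. Subspaces offer no such list, and they can have a small joint span while meeting pairwise only in zero. Lemmas~\ref{lem:balance} and~\ref{lem:products} supply the replacement.

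Radial isotropic position goes back to \cite{Barthe1998,Forster2002}, and algorithms for it and for related scalings appear in \cite{HM2013,GGOW2018,DTK2023}. Scaling followed by a trace inequality such as \eqref{eq:correlation} is familiar from Sylvester--Gallai theory \cite{DH2016}. Dvir, Saraf and Wigderson \cite{DSW2014} combine scaling with clustering by inner products to bound real locally correctable codes. In robust subspace recovery, Hardt and Moitra \cite{HM2013} find a subspace whose share of the points exceeds its share of the dimension. Bhaskara et al.\ \cite{BCPV2019} go below that threshold for randomly perturbed outliers. Those results recover the subspace itself under additional hypotheses, whereas Corollary~\ref{cor:span} approximates its dimension on every input.

We claim as new the worst-case guarantees of Theorem~\ref{thm:main} and its corollaries, the use of products of cluster projections to obtain them, and Theorem~\ref{thm:hard}. We know of no earlier polynomial-time ratio $m^{1/2-c}$, with $c>0$, for either $p^*(K)$ or $q^*(k)$ over arbitrary rational subspaces.

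\section{Scope and conclusion}

The results concern exact recovery from rational input. The algorithms are randomized, and the degree of their running time grows as $\eta$ decreases. They establish what is possible in polynomial time and are not offered as practical procedures. The proofs use positivity of the Euclidean inner product, so they do not cover finite fields.

Two gaps remain. We do not reach the exponent $1/4$ for $m^{1/2}<K<m^{7/12}$. Also, the conditional lower bound $m^{1/4-\eta}$ of \cite{CDM2017} concerns a single cell, and we have not transferred it to partitions. Our lower bound for partitions is Theorem~\ref{thm:hard}, which is sharp for each fixed $K$ and conditionally excludes every constant ratio when $K$ is part of the input.

Within these limits, arbitrary overlap between linear tasks costs little more than overlap between sets. The square-root barrier belongs to algorithms that see only ranks. In suitable coordinates, the angles between tasks reveal enough about a good advice partition to pass it.

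\begin{thebibliography}{99}

\bibitem{Barthe1998}
F.~Barthe, On a reverse form of the Brascamp--Lieb inequality, \emph{Invent. Math.} 134 (1998), 335--361.

\bibitem{BCCFV2010}
A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v c, U.~Feige and A.~Vijayaraghavan, Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph, \emph{Proc. STOC}, 2010.

\bibitem{BCPV2019}
A.~Bhaskara, A.~Chen, A.~Perreault and A.~Vijayaraghavan, Smoothed analysis in unsupervised learning via decoupling, \emph{Proc. FOCS}, 2019.

\bibitem{CDM2017}
E.~Chlamt\'a\v c, M.~Dinitz and Y.~Makarychev, Minimizing the union: tight approximations for small set bipartite vertex expansion, \emph{Proc. SODA}, 2017; arXiv:1611.07866.

\bibitem{DTK2023}
I.~Diakonikolas, C.~Tzamos and D.~M.~Kane, A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning, \emph{Proc. STOC}, 2023; arXiv:2212.03008.

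\bibitem{DH2016}
Z.~Dvir and G.~Hu, Sylvester--Gallai for arrangements of subspaces, \emph{Discrete Comput. Geom.} 56 (2016), 940--965.

\bibitem{DSW2014}
Z.~Dvir, S.~Saraf and A.~Wigderson, Breaking the quadratic barrier for 3-LCC's over the reals, \emph{Proc. STOC}, 2014.

\bibitem{Forster2002}
J.~Forster, A linear lower bound on the unbounded error probabilistic communication complexity, \emph{J. Comput. System Sci.} 65 (2002), 612--625.

\bibitem{GGOW2018}
A.~Garg, L.~Gurvits, R.~Oliveira and A.~Wigderson, Algorithmic and optimization aspects of Brascamp--Lieb inequalities, via operator scaling, \emph{Geom. Funct. Anal.} 28 (2018), 100--145.

\bibitem{HM2013}
M.~Hardt and A.~Moitra, Algorithms and hardness for robust subspace recovery, \emph{Proc. COLT}, 2013.

\bibitem{HJ2013}
R.~A.~Horn and C.~R.~Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{Katende2026}
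R.~Katende, What must survive? Exact task-information--state frontiers under partial task revelation, arXiv:2609.21523, 2026.

\bibitem{KW2014}
S.~Kratsch and M.~Wahlstr\"om, Compression via matroids: a randomized polynomial kernel for odd cycle transversal, \emph{ACM Trans. Algorithms} 10 (2014), Article 20.

\bibitem{Rado1942}
R.~Rado, A theorem on independence relations, \emph{Quart. J. Math.} 13 (1942), 83--89.

\bibitem{RS2010}
P.~Raghavendra and D.~Steurer, Graph expansion and the Unique Games Conjecture, \emph{Proc. STOC}, 2010.

\bibitem{RST2012}
P.~Raghavendra, D.~Steurer and M.~Tulsiani, Reductions between expansion problems, \emph{Proc. CCC}, 2012; arXiv:1011.2586.

\bibitem{SF2011}
Z.~Svitkina and L.~Fleischer, Submodular approximation: sampling-based algorithms and lower bounds, \emph{SIAM J. Comput.} 40 (2011), 1715--1737.

\end{thebibliography}

\end{document}
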